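# Additive Regression with Dependent Covariates: Oracle Estimation Without Density Bounds and the Exact Cost of Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how dependence among a fixed number of bounded covariates affects the estimation of a contrast $m_1(x)-m_1(z)$ in an additive regression with Hölder components. There are three results, each valid for almost every $x$ and $z$. First, if the covariates have pairwise densities, then a two-step estimator is equivalent to the oracle estimator on every set where $m_1$ is identified, up to a constant, among measurable functions. No condition is placed on the size, smoothness or support of the densities. Second, for possibly singular designs in which $X_1$ has a density, a qualitative stability condition implies the one-dimensional rate. Third, we find the nonparametric counterpart of the variance inflation factor. With two covariates it is the expected number of visits of the Gibbs sampler to its starting point. The corresponding variance is attained for stable bivariate designs, and in any dimension under an angle condition with marginal densities bounded below. Among estimators that reproduce the oracle's bias it cannot be improved, provided the errors are Gaussian and ties between covariates lie on $C^1$ curves.

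**Key Words:** Concurvity; Efficiency bound; Instrumental variables; Singular design; Wild bootstrap.

## 1. INTRODUCTION

In the additive model
$$Y=m_1(X_1)+\cdots+m_d(X_d)+\varepsilon, \tag{1.1}$$
components with $q$ derivatives can be estimated at the one-dimensional rate $n^{-q/(2q+1)}$ when the design is regular (Stone 1985). Kim, Linton, and Hengartner (1999), building on Linton (1997), gave a fast estimator that behaves like the *oracle* smoother, which knows $m_2,\dots,m_d$. They pointed out that this has no analogue in linear regression, where correlated covariates inflate the variance of a slope. Their explanation is that two marginal windows of width $h$ have only $O(nh^2)$ observations in common. Their proof uses an instrument inversely proportional to the joint density, which is assumed smooth and bounded away from zero on a rectangle.

The other oracle theorems known to us also restrict the design quantitatively. Opsomer and Ruppert (1997) require it to be close to a product. Mammen, Linton, and Nielsen (1999) and Horowitz, Klemelä, and Mammen (2006) bound the design densities, as do Ferrere, Gamboa, and Loubes (2026) in their recent study of rates. Wahl (2014) obtains the oracle constant for integrated risk from an angle condition and a Hilbert–Schmidt condition. Without the latter his bound carries the factor $1/(1-\rho^2)$, where $\rho$ is the maximal correlation. Gregory, Mammen, and Wahl (2021) combine an angle condition with density bounds. Jiang, Fan, and Fan (2010) treat covariates whose difference shrinks with $n$.

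We take up two questions that this work leaves. Is a quantitative restriction needed at all? And when the oracle variance is out of reach, what takes its place?

For designs with pairwise densities, the first answer is no: at almost all points, identification is enough. The support need not contain a rectangle, and the maximal correlation may equal one.

The second question arises when the conditional law of one covariate given another has atoms, which we call *ties*. This year's wage and last year's wage are an example. Under the conditions of Theorem 4, the oracle variance at $x$ is multiplied by an explicit factor $G(x)$, the diagonal value of the Green function of population backfitting. This factor is not determined by the maximal correlation.

Several of our tools are borrowed. The weights are of the minimax linear type of Donoho (1994); see also Armstrong and Kolesár (2018) and Hirshberg and Wager (2021). The compactness step in Lemma 2 goes back to Breiman and Friedman (1985), and Rüschendorf and Thomsen (1998) study related closedness questions. Lemma 3 adapts an argument of Nikishin (1970); for two variables it parallels the passage from strong ergodicity to a local spectral gap (Marrakchi 2018). In finite two-way layouts, the connection between variances and graph Laplacians is well known (see Jochmans and Weidner 2019).

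Section 2 defines the estimators. Section 3 treats designs with pairwise densities, Section 4 treats singular designs, and Section 5 gives bootstrap intervals. The standing conditions A1–A3 and the proofs are in the Appendix.

## 2. INSTRUMENTS COMPUTED FROM THE SAMPLE

We observe independent copies $(\mathbf X_i,Y_i)$, $i\le n$, of $(\mathbf X,Y)$. The vector $\mathbf X\in[0,1]^d$ has law $P$ and marginals $P_j$, and $P_1$ has a density $p_1$. In the theorems, "almost every" refers to $P_1$ or $P_1\times P_1$. Write $\mathcal X^n=\{\mathbf X_1,\dots,\mathbf X_n\}$.

For a tuple $f=(f_1,\dots,f_d)$ of functions on $[0,1]$, put
$$f(\mathbf X)=\sum_jf_j(X_j),\qquad |f|_n^2=\sum_{i=1}^nf(\mathbf X_i)^2 .$$
Fix an integer $q\ge1$. Let $\|f\|$ be the maximum over $j$ of $|f_j(0)|,\dots,|f_j^{(q-1)}(0)|$ and the Lipschitz constant of $f_j^{(q-1)}$. Put $h=n^{-1/(2q+1)}$, so that $h^{2q}=1/(nh)$.

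The target is $\theta=m_1(x)-m_1(z)$, with $x\neq z$. Let $w_i$ be the local polynomial weight of observation $i$ at $x$, minus its weight at $z$, for the regression on $X_1$ with bandwidth $h$. Define
$$\ell_1(f)=\sum_iw_if_1(X_{1i}),\qquad \ell_2(f)=\sum_iw_i\sum_{j\ge2}f_j(X_{ji}).$$
The oracle estimator is $\widehat\theta^{\rm oracle}=\sum_iw_iY_i-\ell_2(m)$. Its conditional mean is $\ell_1(m)$. If the errors have constant variance $\sigma^2$, its conditional variance is asymptotic to
$$\frac{\sigma^2\kappa}{nh}\left\{\frac1{p_1(x)}+\frac1{p_1(z)}\right\},\qquad \kappa=\int K^*(u)^2du, \tag{2.1}$$
where $K^*$ is the equivalent kernel.

An instrument is a weight whose products with the additive components have prescribed means. We impose this requirement directly in the sample. Let $\mathcal S_n$ consist of the tuples of splines of degree $q$ on $J=\lceil n^{1/(2q)}\log n\rceil$ equal intervals, and fix $\lambda>0$. For a linear functional $\ell$, let $\widehat f$ solve
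$$\max_{f\in\mathcal S_n}\ \{2\ell(f)-|f|_n^2-\lambda^2\|f\|^2\}, \tag{2.2}$$
and set $v_i(\ell)=\widehat f(\mathbf X_i)$. Our estimators are
$$\widehat\theta^{\rm iv}=\sum_iv_i(\ell_1)Y_i,\qquad \widehat\theta^{\rm 2\text{-}step}=\sum_i\{w_i-v_i(\ell_2)\}Y_i .$$
Their errors are controlled by
$$\Delta(\ell)=\sup\{\ell(f):|f|_n^2+\lambda^2\|f\|^2\le1\}.$$

**Theorem 1.** *Assume A1 and A2, let $n\ge3$, and suppose that $|\ell(f)|\le L\sum_j\sup|f_j|$. Then $\sum_iv_i(\ell)^2\le\Delta(\ell)^2$, and for a constant $c_0=c_0(q,d)$,*
$$E\Big[\Big\{\sum_iv_i(\ell)Y_i-\ell(m)\Big\}^2\,\Big|\,\mathcal X^n\Big]^{1/2}\le\max(\sigma,c_0\lambda M)\,\Delta(\ell)+\frac{c_0M\{\Delta(\ell)+Ln^{-1/2}\}}{\log n}.$$

### 2.1 Remarks

1. Theorem 1 is a version of Donoho's duality. The new work lies in evaluating $\Delta$.
2. Problem (2.2) is a convex quadratic program with $O(J)$ variables. With B-splines it is assembled in $O(n)$ operations. It involves no density estimate and no trimming region.

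## 3. ORACLE ESTIMATION FROM IDENTIFICATION

A *null relation* is a tuple $\nu$ of finite Borel functions with $\nu(\mathbf X)=0$ almost surely. This is exact concurvity (Buja, Hastie, and Tibshirani 1989), with no integrability required. A Borel set $I$ with $P_1(I)>0$ is *identified* if $\nu_1$ is almost everywhere constant on $I$ for every null relation $\nu$.

We say that $P$ has *pairwise densities* if the law of $(X_j,X_k)$ is absolutely continuous with respect to $P_j\times P_k$ whenever $j\ne k$. Bivariate Lebesgue densities suffice, and discrete nuisance covariates are allowed.

**Theorem 2.** *Assume A1–A3. Suppose that $P$ has pairwise densities and that $I$ is identified. Then for almost every $x,z\in I$, and all $M,\lambda>0$,*
$$\sup_{\|m\|\le M}n^{2q/(2q+1)}E\big[(\widehat\theta^{\rm 2\text{-}step}-\widehat\theta^{\rm oracle})^2\,\big|\,\mathcal X^n\big]\longrightarrow0$$
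*in probability.*

**Corollary.** *Assume A1–A3, and let $\mathbf X$ have any Lebesgue density on $[0,1]^d$. Up to a $P_1$-null set, $[0,1]$ is a countable disjoint union of identified sets, and for any two of them some null relation has $\nu_1$ taking different values on the two. Thus for almost every pair $(x,z)$, either a null relation changes $\theta$, or the conclusion of Theorem 2 holds.*

### 3.1 Remarks

1. Suppose the joint density is positive almost everywhere on an open set whose projection on the first axis is an interval. Then that interval is identified, because Fubini's theorem makes $\nu_1$ locally constant almost everywhere. For a continuous density one could also trim by hand to a region where the classical assumptions hold. In the generality of Theorem 2 there need be no such region.

2. The proof uses only that the $w_i$ sum to zero, are uniformly $O_p(1/(nh))$, and vanish outside the windows. It therefore applies to rescaled local polynomial estimators of derivatives. By the Corollary, derivatives of $m_1$ of orders $1,\dots,q-1$ have oracle estimators at almost every point under *every* joint density.

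3. Contrasts cannot be replaced by the customary target $m_1(x)-Em_1(X_1)$. Let $X_1$ be uniform and, given $X_1=s$, let $X_2$ be uniform on $(s-se^{-1/s}/2,\ s)$. By Remark 1, $(0,1)$ is identified. Take $t=1/\log n$ and $f_1=-f_2=t^q\gamma(\cdot/t)$, where $\gamma\ge0$ is a small smooth bump supported in $[0,1]$. Then $|f(\mathbf X)|\le Ctn^{-1/2}$, so with Gaussian errors $m=f$ is asymptotically indistinguishable from $m=0$. Yet $Ef_1(X_1)$ has order $(\log n)^{-q-1}$. The centered component has no polynomial minimax rate, although almost all contrasts have oracle estimators.

## 4. SINGULAR DESIGNS AND THE VARIANCE INFLATION FACTOR

We now drop the assumption of pairwise densities. Call $P$ *stable* if for each $\eta>0$ there is a $\delta>0$ such that every tuple of bounded Borel functions satisfies
$$E\min\{f(\mathbf X)^2,1\}\le\delta\quad\Longrightarrow\quad\Pr\{|f_1(X_1)-f_1(X_1')|\ge1\}\le\eta, \tag{4.1}$$
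where $X_1'$ is an independent copy of $X_1$. In words, the sum determines its first term continuously, up to a constant. No relation between $\delta$ and $\eta$ is prescribed.

**Theorem 3.** *Assume A1–A3, and let $P$ be stable. Then for almost every $(x,z)$ and all $M,\lambda>0$,*
$$\sup_{\|m\|\le M}E\big[(\widehat\theta^{\rm iv}-\theta)^2\,\big|\,\mathcal X^n\big]=O_p\big(n^{-2q/(2q+1)}\big).$$

To find the constant, regard tuples as functions on the set of *nodes* $(j,t)\in\{1,\dots,d\}\times[0,1]$, and define
$$(\Gamma f)_j(t)=E\{f(\mathbf X)\mid X_j=t\},\qquad B=1-\Gamma/d .$$
A damped simultaneous step of population backfitting multiplies the error by $B$. Every polynomial $\phi(\Gamma)$ is given by a signed kernel on the nodes. Write $\phi(\Gamma)[x]$ for the mass that this kernel, started at $(1,x)$, places on the single node $(1,x)$. Put
$$G(x)=\frac1d\sum_{r\ge0}B^r[x],\qquad V=\kappa\left\{\frac{G(x)}{p_1(x)}+\frac{G(z)}{p_1(z)}\right\}. \tag{4.2}$$
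The Appendix shows that, almost everywhere, the terms of the series are nonnegative and $G\ge1$.

When $d=2$, let $Z_0,Z_1,\dots$ be the Gibbs sampler on the first axis: each step draws $X_2$ given $X_1$, and then a new $X_1$ given $X_2$. In this case
$$G(x)=\sum_{r\ge0}\Pr(Z_r=x\mid Z_0=x). \tag{4.3}$$

We measure error about $\ell_1(m)$, the conditional mean of the oracle estimator. An estimator is thus charged for its variance and for any bias that the oracle does not have.

**Theorem 4.** *Assume A1–A3 and one of the following:*

*(a) $d=2$ and $P$ is stable;*

*(b) the marginal densities exist and are bounded away from zero on $[0,1]$, and $\sum_j\operatorname{var}f_j(X_j)\le C\operatorname{var}f(\mathbf X)$ for some $C$ and all square integrable tuples.*

*Then for almost every $(x,z)$, $V$ is finite and the following hold.*

*(i) For every $M$ and every $\lambda\le\sigma/(c_0M)$,*
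$$\sup_{\|m\|\le M}nh\,E\big[\{\widehat\theta^{\rm iv}-\ell_1(m)\}^2\,\big|\,\mathcal X^n\big]\le\sigma^2V+o_p(1).$$

*(ii) Suppose also that the errors are $N(0,\sigma^2)$ and independent of $\mathbf X$, and that the ties lie on countably many $C^1$ curves in the sense of A4. For every $\delta>0$ there is an $M$ such that, with probability tending to one,*
$$\inf_T\sup_{\|m\|\le M}nh\,E\big[\{T-\ell_1(m)\}^2\,\big|\,\mathcal X^n\big]\ge\sigma^2V-\delta .$$
*The infimum is over all estimators, including those that know $P$.*

Comparison of (4.2) with (2.1) shows that $G$ is the variance inflation factor.

### 4.1 Remarks

1. Let $X_1$ be uniform. Let $X_2=X_1$ with probability $\tau<1$, and otherwise let $X_2$ be an independent uniform variable. Then $G=\sum_r\tau^{2r}=(1-\tau^2)^{-1}$, as in linear regression. Now divide the probability $\tau$ equally between $X_2=X_1$ and $X_2=X_1+\alpha \pmod 1$, with $\alpha$ irrational. Then
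$$G=\sum_r\binom{2r}r(\tau/2)^{2r}=(1-\tau^2)^{-1/2}.$$
Both designs have maximal correlation $\tau$.

2. A bivariate design with maximal correlation $\rho<1$ is stable. Indeed, $f_1$ centered at its median and clipped at $\pm1$ has variance at most $4(1-\rho^2)^{-1}E\min\{f(\mathbf X)^2,1\}$. For any $d$, Lemma 2 shows that $P$ is stable if some law $Q\ll P$ has pairwise densities, identifies $[0,1]$, and satisfies $P_1\ll Q_1$. The rest of $P$ is then unrestricted.

3. For singular designs, identification cannot replace stability. Let $X_1$ be uniform and $X_2=X_1+U\pmod1$, where $U=\sum_k\xi_k/N_k$. The $\xi_k$ are independent fair bits, independent of $X_1$, and each integer $N_k$ is a proper divisor of $N_{k+1}$. Since $U$ has no atoms, there are no ties and $|Ee^{2\pi ilU}|<1$ for all integers $l\ne0$. By Fourier expansion, no nonconstant bounded function of $X_1$ is a function of $X_2$, so $[0,1]$ is identified.

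   Take $f_1(s)=-f_2(s)=cN_k^{-q}\cos(2\pi N_ks+\omega)$. Then $|f(\mathbf X)|\le C/N_{k+1}$, which is undetectable in Gaussian noise at $n=N_{k+1}$. By the Borel–Cantelli lemma, for almost every $(x,z)$ and all large $k$, some $\omega$ gives $f_1(x)-f_1(z)\ge ck^{-2}N_k^{-q}$. If $N_k$ grows quickly enough, any prescribed rate fails.

## 5. BOOTSTRAP CONFIDENCE INTERVALS

Let $e_i$ be the residuals from the least squares fit of $Y$ on $\mathcal S_n$. Let $\xi_i$ be bounded i.i.d. multipliers with mean zero and variance one, as in the wild bootstrap of Härdle and Marron (1991). Write $c^\dagger_\alpha$ for the $\alpha$-quantile, given the data, of
$$T^\dagger=\sum_i\{w_i-v_i(\ell_2)\}e_i\xi_i .$$
The weights are computed once, so a replication costs $O(n)$ operations.

**Theorem 5.** *Add the following to the assumptions of Theorem 2: $m$ is fixed, $m_1^{(q)}$ is continuous, the local polynomial has degree at least $q$, $E(\varepsilon^2|\mathbf X)$ is bounded away from zero, and $E(\varepsilon^4|\mathbf X)$ is bounded. Then for almost every $x,z\in I$ and every $\alpha\in(0,1)$,*
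$$\Pr\big\{c^\dagger_{\alpha/2}\le\widehat\theta^{\rm 2\text{-}step}-\theta\le c^\dagger_{1-\alpha/2}\big\}\longrightarrow1-\alpha .$$

## 6. CONCLUDING REMARKS

With pairwise densities, dependence has no first-order cost for almost every contrast within an identified set. With ties, under the conditions of Theorem 4, the cost is $G$. These are asymptotic statements for a fixed design law. They are not uniform in $P$ or in $(x,z)$, and we have not studied finite-sample performance. For stable designs with $d\ge3$ that satisfy neither the assumptions of Theorem 2 nor condition (b), we obtain the rate but not the constant.

## APPENDIX: REGULARITY CONDITIONS AND PROOFS

**A1.** The observations are i.i.d. from (1.1), with $d\ge2$ and $P$ fixed and the intercept absorbed in $m_d$. The variable $X_1$ has a density, $E(\varepsilon|\mathbf X)=0$, and $E(\varepsilon^2|\mathbf X)\le\sigma^2$ with $\sigma>0$.

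**A2.** $\|m\|\le M$.

**A3.** The kernel $K$ is a continuous probability density supported in $[-b,b]$. The local polynomial has degree at least $q-1$. We set $w=0$ if either local fit is not unique. A constant factor in the bandwidth can be absorbed in $K$.

**A4** (used only in Theorem 4(ii)). Each $P_j$ has a density $p_j$. For each $j\ne k$, the law of $X_j$ given $X_k=t$ is
$$D(t,\cdot)+\sum_{l\ge1}c_l(t)\,\delta_{\varphi_l(t)}.$$
Here $D(t,\cdot)$ has no atoms, $\varphi_l$ is a $C^1$ diffeomorphism between open subintervals of $(0,1)$, and $c_l\ge0$ is Borel and vanishes off the domain of $\varphi_l$.

We abbreviate "with probability tending to one" to w.h.p. The points $x,z\in(0,1)$ are always Lebesgue points of $p_1$ at which $p_1>0$. Let $W$ be the union of the two windows of radius $bh$ about them, and put
$$\psi(s)=\frac{K^*((s-x)/h)}{p_1(x)}-\frac{K^*((s-z)/h)}{p_1(z)},\qquad \mathcal F_n=\{f:\|f\|\le1/\lambda,\ |f|_n\le1\}.$$
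Then $\Delta(\ell)\le\sup_{\mathcal F_n}\ell$. We use two standard facts.

**(F1)** The $w_i$ sum to zero and vanish unless $X_{1i}\in W$. W.h.p. at most $Cnh$ observations have $X_{1i}\in W$. Moreover $\max_i|nhw_i-\psi(X_{1i})|=o_p(1)$. This follows from the law of large numbers for the local moment matrix at a Lebesgue point.

**(F2)** Suppose $g^{(q-1)}$ has Lipschitz constant at most $C/h^q$ on an interval whose length is a fixed multiple of $h$, and $|g|\le C$ on a subset of half its length. Then on that interval $|g|\le C'$, and $g$ has Lipschitz constant at most $C'/h$. To see this, apply the Remez and Markov inequalities to the Taylor polynomial of $g$.

**Proof of Theorem 1:** The objective in (2.2) is concave and coercive, so $\widehat f$ exists. Optimality along its ray gives $\ell(\widehat f)=|\widehat f|_n^2+\lambda^2\|\widehat f\|^2$. Hence
$$\sum_iv_i^2+\lambda^2\|\widehat f\|^2\le\Delta(\ell)^2. \tag{A.1}$$
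Comparing $\widehat f$ with $\widehat f\pm tg$ as $t\downarrow0$ gives
$$\Big|\ell(g)-\sum_iv_ig(\mathbf X_i)\Big|\le\lambda^2\|\widehat f\|\,\|g\|,\qquad g\in\mathcal S_n .$$
Quasi-interpolation (de Boor and Fix 1973) supplies $g\in\mathcal S_n$ with $\|g\|\le c_0M$ and
$$\sum_j\sup|m_j-g_j|\le c_0MJ^{-q}\le c_0Mn^{-1/2}/\log n.$$
By the Cauchy–Schwarz inequality, $m-g$ contributes at most the second term of the asserted bound. The errors and $g$ together contribute at most $\{\sigma^2\sum v_i^2+(c_0\lambda M)^2\lambda^2\|\widehat f\|^2\}^{1/2}$. Now apply (A.1). □

**Lemma 1.** *Fix $M,u,\delta>0$ and nonrandom Borel sets $O_n\subset[0,1]^d$. Put*
$$Z_f=\min(f^2/h^{2q},u^2)1_{O_n},\qquad D_u(f)^2=\frac{EZ_f(\mathbf X)}h,\qquad\widehat D_u(f)^2=\frac{\sum_iZ_f(\mathbf X_i)}{nh}.$$
*W.h.p., $|\widehat D_u(f)-D_u(f)|\le\delta\{1+D_u(f)\}$ for all $f$ with $\|f\|\le M$.*

*Proof.* Let $\delta\le1$. The additive functions with $\|f\|\le M$ are covered by $\exp\{O(n^{1/(2q)})\}$ uniform balls of radius $\delta n^{-1/2}$ (Kolmogorov and Tikhomirov 1959). Since $nh^{2q+1}=1$, replacing $f$ by the center of its ball changes $D_u$ and $\widehat D_u$ by at most $\delta$.

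At a center, $0\le Z_f\le u^2$ and $\operatorname{var}Z_f\le u^2hD_u^2$. Bernstein's inequality gives
$$\Pr\{|\widehat D_u^2-D_u^2|>\delta^2(1+D_u^2)\}\le2e^{-cnh},\qquad c=c(u,\delta)>0.$$
Because $n^{1/(2q)}=o(nh)$, a union bound proves the claim with $4\delta$ in place of $\delta$. □

Unless stated otherwise we take $O_n=[0,1]^d$. Since $\widehat D_u(f)\le|f|_n$, for all fixed $u,\delta>0$ we have
$$\sup_{f\in\mathcal F_n}D_u(f)^2\le1+\delta\quad\text{w.h.p.} \tag{A.2}$$

**Lemma 2.** *Let $P$ have pairwise densities, and let $f^n$ be tuples of bounded Borel functions with $f^n(\mathbf X)\to0$ in probability. Along a subsequence there are null relations $\nu^n$ such that $f_j^n(X_j)-\nu_j^n(X_j)\to0$ in probability for every $j$.*

*Proof. Step 1: pruning.* Pass to a subsequence that converges almost surely. By Egorov's theorem, there are sets $F$ of probability arbitrarily near one on which the convergence is uniform and all the pairwise densities are bounded.

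Fix $\tau>0$ and put $F^0=F$. Let $\pi_j^r$ be the $P_j$-density of the $j$th marginal of $P$ restricted to $F^r$. Obtain $F^{r+1}$ by deleting the points that have, for some $j$, their $j$th coordinate in $C_j^r=\{\pi_j^r<\tau\}$. Up to null sets the $C_j^r$ increase with $r$, and $\pi_j^r=0$ on $C_j^{r-1}$, where $C_j^{-1}=\emptyset$. Step $r$ therefore deletes mass at most $\tau\sum_jP_j(C_j^r\setminus C_j^{r-1})$.

Thus $\bigcap_rF^r$ has probability at least $P(F)-d\tau$, and its marginal densities take values in $\{0\}\cup[\tau,1]$. Taking finite unions, we obtain increasing sets $F_k$ with $P(F_k)\to1$ such that:

- $f^n\to0$ uniformly on $F_k$;
- the pairwise densities are bounded on $F_k$;
- the $j$th marginal density of $P$ restricted to $F_k$ is bounded away from zero on the set $U_{jk}$ where it is positive.

*Step 2: compactness.* Let $\mathcal H_k=\bigoplus_jL^2(U_{jk},P_j)$. On this space, the quadratic form $E\{f(\mathbf X)^21_{F_k}\}$ is represented by an invertible multiplication operator plus integral operators with bounded kernels. The latter are compact. Hence the kernel $\mathcal N_k$ of the form has finite dimension, and the form is bounded below on its orthogonal complement. It follows that, for each $k$, the distance in $\mathcal H_k$ from $f^n$ to $\mathcal N_k$ tends to zero.

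*Step 3: extension.* For $l\ge k$, restriction maps $\mathcal N_l$ into $\mathcal N_k$. The images decrease with $l$. Being finite-dimensional, they equal a fixed space $\mathcal N_k^\infty$ for all large $l$. Taking $l$ large enough for both $k$ and $k+1$ shows that $\mathcal N_{k+1}^\infty$ maps onto $\mathcal N_k^\infty$.

Each element of $\mathcal N_k^\infty$ can therefore be extended successively to all higher levels. (This is the Mittag-Leffler argument for inverse limits.) Since $P(F_l)\to1$, the extensions define a null relation.

Apply Step 2 at a large level $l$ and restrict to level $k$. This gives null relations $\nu^{n,k}$ with $f^n-\nu^{n,k}\to0$ in $\mathcal H_k$. Since $P_j(U_{jk})\to1$, it remains only to let $k$ increase slowly with $n$. □

**Proof of Theorem 2:** By Theorem 1 it is enough to show that $\sup_{\mathcal F_n}\ell_2=o_p(h^q)$.

For $j\ge2$, let $\rho_j(s,t)$ be the density of $(X_1,X_j)$ with respect to $ds\,P_j(dt)$. Choose $x,z\in I$ to be Lebesgue points of $p_11_{I^c}$ and of each $L^1(P_j)$-valued map $s\mapsto\rho_j(s,\cdot)$. Almost all points qualify. Then $P_1(W\setminus I)=o(h)$, and
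$$\Pr(X_1\in W,\ X_j\in S_n)=o(h)\quad\text{whenever }P_j(S_n)\to0. \tag{A.3}$$

Fix $u$ with $4/u^2<b\min\{p_1(x),p_1(z)\}$. By (A.2), w.h.p. $\mathcal F_n$ lies in the nonrandom class
$$\mathcal F_n^*=\{f:\|f\|\le1/\lambda,\ D_u(f)\le2\}.$$
For $f\in\mathcal F_n^*$, let $c$ be a median of $f_1(X_1)$ given $X_1\in I$, and write
$$g=\frac{f_1-c}{h^q},\qquad \zeta_f(\mathbf X)=\frac{c+\sum_{j\ge2}f_j(X_j)}{h^q}.$$
Thus $f(\mathbf X)/h^q=g(X_1)+\zeta_f(\mathbf X)$. We claim that
$$\sup_{f\in\mathcal F_n^*}E\big[\min\{\zeta_f(\mathbf X)^2,1\}\,1(X_1\in W)\big]=o(h). \tag{A.4}$$

Suppose that this fails along a sequence $f^n$. Since $D_u(f^n)\le2$, we have $f^n(\mathbf X)/h^q\to0$ in probability. Along a subsequence, Lemma 2 gives null relations such that $r_j^n=f_j^n/h^q-\nu_j^n\to0$ in $P_j$-probability. As $I$ is identified, $\nu_1^n$ equals a constant $k_n$ almost everywhere on $I$. The medians then satisfy $c_n/h^q-k_n\to0$. Almost surely on $\{X_1\in I\}$,
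$$\zeta_{f^n}(\mathbf X)=c_n/h^q-k_n+\sum_{j\ge2}r_j^n(X_j).$$
By (A.3) and $P_1(W\setminus I)=o(h)$, the expectation in (A.4) is $o(h)$ along this subsequence. This contradiction proves (A.4).

Next, $\Pr\{|f(\mathbf X)|\ge uh^q\}\le4h/u^2$. Together with (A.4), this gives
$$P_1(W\cap\{|g|>u+1\})\le4h/u^2+o(h).$$
By the choice of $u$ and the Lebesgue point property, $|g|\le u+1$ on at least half of each window. So (F2) gives $|g|\le C$ on $W$, uniformly over $\mathcal F_n^*$.

Let $\sum_W$ denote summation over the $i$ with $X_{1i}\in W$. Uniformly over $\mathcal F_n$,
$$\frac1{nh}\sum\nolimits_W\zeta_f(\mathbf X_i)^2\le2|f|_n^2+O_p(1),\qquad\frac1{nh}\sum\nolimits_W\min\{\zeta_f(\mathbf X_i)^2,1\}=o_p(1).$$
The second statement follows from (A.4) and Lemma 1, applied to $(c,f_2,\dots,f_d)$ with $O_n=W\times[0,1]^{d-1}$. Since $|\zeta|\le(1+|\zeta|)\min(|\zeta|,1)$, the Cauchy–Schwarz inequality gives $\sum_W|\zeta_f(\mathbf X_i)|=o_p(nh)$. Finally, by (F1),
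$$\ell_2(f)=h^q\sum_iw_i\zeta_f(\mathbf X_i)=o_p(h^q). \qquad\square$$

**Proof of the Corollary:** Choose null relations $\nu^k$ whose first entries are dense, for convergence in probability, among the first entries of all null relations. Put $\Phi(s)=(\nu_1^k(s))_{k\ge1}$. Almost surely, $\Phi(X_1)$ is a function of $(X_2,\dots,X_d)$. Given these variables, the law of $X_1$ is therefore carried by one level set of $\Phi$. That law is absolutely continuous with respect to $P_1$, so the level set has positive $P_1$-measure.

Hence countably many level sets of positive measure carry $P_1$. Each is identified, by density of the $\nu_1^k$. Any two are separated by some $\nu_1^k$. □

**Lemma 3.** *Let $P$ be stable and let $\eta>0$. There are a Borel set $A$ with $P_1(A)\ge1-\eta$ and a constant $\Lambda$ such that*
$$P_1\big(A\cap\{|f_1-c|\ge u\}\big)\le\Lambda\,E\min\{f(\mathbf X)^2/u^2,1\}$$
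*for every bounded Borel tuple $f$, every median $c$ of $f_1(X_1)$, and every $u>0$.*

*Proof.* Write $H(f)=E\min\{f(\mathbf X)^2,1\}$. Take $\delta$ from (4.1) for $\eta/8$, so that every $f$ satisfies
$$\Pr\{|f_1(X_1)-f_1(X_1')|\ge1\}\le\eta/8+H(f)/\delta. \tag{A.5}$$
Put $\Lambda=8/(\eta\delta)$. Call a Borel set $S$ *bad* if, for some $f$ and median $c$, we have $|f_1-c|\ge1$ on $S$ and $P_1(S)>\Lambda H(f)$. Bad sets have positive measure, so a maximal disjoint family $S_1,S_2,\dots$ is countable. Let $f^k$ be a tuple that makes $S_k$ bad, and let $A$ be the complement of $\bigcup_kS_k$. Since $A$ contains no bad set, the asserted inequality holds; apply the definition to $f/u$.

To bound $P_1(A^c)$, let $g=\sum_{k\le N}\xi_kf^k$ with independent fair signs $\xi_k$. By Jensen's inequality,
$$E_\xi H(g)\le\sum_kH(f^k)\le1/\Lambda.$$
If $X_1\in S_k$, the median property gives $|f_1^k(X_1)-f_1^k(X_1')|\ge1$ with conditional probability at least $1/2$. On that event, whatever the other signs, at least one value of $\xi_k$ makes $|g_1(X_1)-g_1(X_1')|\ge1$. Averaging (A.5) over the signs yields
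$$\tfrac14P_1\Big(\bigcup_{k\le N}S_k\Big)\le\frac\eta8+\frac1{\Lambda\delta}=\frac\eta4 .$$
Let $N\to\infty$. □

**Proof of Theorem 3:** Let $A_k,\Lambda_k$ be given by Lemma 3 for $\eta=2^{-k}$. Passing to finite unions, we may assume that the $A_k$ increase. For almost every $(x,z)$ there is a $k_0$ such that both points lie in $A_{k_0}$ and are Lebesgue points of $p_11_{A_{k_0}}$.

For $f\in\mathcal F_n$, put $g=(f_1-c)/h^q$, with $c$ a median of $f_1(X_1)$. By Lemma 3 and (A.2), for any fixed $u$, w.h.p.
$$P_1(A_{k_0}\cap\{|g|\ge u\})\le2\Lambda_{k_0}h/u^2\quad\text{for all }f\in\mathcal F_n.$$
For large $u$, this forces $|g|<u$ on half of each window. By (F2), w.h.p.
$$\sup_{f\in\mathcal F_n}\ \sup_W|g|\le C. \tag{A.6}$$
Hence $\ell_1(f)=h^q\sum_iw_ig(X_{1i})=O_p(h^q)$ uniformly. Taylor's theorem gives $\ell_1(m)-\theta=O_p(h^q)$ uniformly over $\|m\|\le M$. Theorem 1 completes the proof. □

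**Lemma 4.** *Let $\mu$ be a finite measure on $[0,1]^2$ with absolutely continuous first marginal. Let $\beta$ be the density of the first marginal of its restriction to the diagonal. For Lebesgue-almost every $x$, and every bounded Borel $\gamma$ of compact support,*
$$h^{-1}\int\gamma\Big(\frac{s-x}h\Big)\gamma\Big(\frac{s'-x}h\Big)\,\mu(ds,ds')\longrightarrow\beta(x)\int\gamma^2 .$$

*Proof.* The diagonal gives this limit at Lebesgue points of $\beta$. Let $\beta_k$ be the density of the first marginal of $\mu$ restricted to $\{0<|s-s'|<1/k\}$. At a Lebesgue point of $\beta_k$, the upper limit of the absolute off-diagonal contribution is at most $C_\gamma\beta_k(x)$. Finally, $\beta_k\downarrow0$ almost everywhere. □

We record some consequences. Write $\langle f,g\rangle=\sum_j\int f_jg_j\,dP_j$, with norm $|\cdot|_P$, and identify a function $g$ on the first axis with the tuple $(g,0,\dots,0)$. Since $\langle f,\Gamma g\rangle=Ef(\mathbf X)g(\mathbf X)$, the operator $\Gamma$ is self-adjoint and $0\le\Gamma\le d$.

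Apply Lemma 4 to the measures $P_1(ds)\,\Gamma^r((1,s),\{1\}\times ds')$. For almost every $x$, it shows that the spectral measures of normalized bumps at $x$ converge to a probability measure $\mu_x$ on $[0,d]$ with moments $\Gamma^r[x]$. In particular $\mu_x$ has mean one, $B^r[x]\ge0$, and
$$G(x)=\int t^{-1}\mu_x(dt)\ge1 .$$

If $d=2$, then $\Gamma-1$ is a Markov kernel that switches axes. On the first axis, $R=(\Gamma-1)^2$ is the transition kernel of the Gibbs sampler. The odd moments of $\mu_x$ about one vanish, so $\mu_x$ is symmetric about one. Therefore
$$G(x)=\int\frac{\mu_x(dt)}{1-(t-1)^2}=\sum_{r\ge0}R^r[x],$$
which is (4.3).

At Lebesgue-almost every $(x,z)$, a finite planar measure gives mass $O(h^2)$ to the square of side $2bh$ centered there. So cross terms between the two windows are negligible. For almost every pair and every polynomial $\phi$,
$$h^{-1}\langle\psi,\phi(\Gamma)\psi\rangle\longrightarrow\kappa\left\{\frac{\phi(\Gamma)[x]}{p_1(x)}+\frac{\phi(\Gamma)[z]}{p_1(z)}\right\}. \tag{A.7}$$

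**Proof of Theorem 4(i):** By Theorem 1, it suffices to show that $V<\infty$ and
$$\sup_{\mathcal F_n}\ell_1\le h^q\{V^{1/2}+o_p(1)\}.$$
Suppose that constants $c=c(f)$ can be chosen so that $g=(f_1-c)/h^q$ satisfies (A.6). By (F2), the functions $g(x+h\,\cdot)$ and $g(z+h\,\cdot)$ are then bounded and equicontinuous on $[-b,b]$. A finite net, (F1) and the law of large numbers give, uniformly over $\mathcal F_n$,
$$h^{-q}\ell_1(f)=h^{-1}\langle\psi,g\rangle+o_p(1). \tag{A.8}$$

*Case (a).* Put $\mathcal E(g)=\langle g,(1-R)g\rangle=E\operatorname{var}\{g(X_1)|X_2\}$. Lemma 3, applied to the tuple $(g,-E\{g(X_1)|X_2=\cdot\})$, gives for bounded $g$
$$P_1(A_k\cap\{|g-\operatorname{med}g|\ge u\})\le\Lambda_k\mathcal E(g)/u^2. \tag{A.9}$$
Since $0\le R\le1$, the spectral theorem gives
$$\mathcal E(a)\le\langle e,a\rangle\quad\text{when }a=\sum_{r<N}R^re. \tag{A.10}$$

We first show that $G$ is finite. Let $e$ be the indicator of $A_k\cap[x-h,x+h]$, let $\bar e=\int e\,dP_1$, and define $a$ by (A.10). Any median of $a$ is at most $2N\bar e$. Integrating the minimum of $\bar e$ and the bound (A.9) over $u>0$ gives
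$$\langle e,a\rangle\le2N\bar e^2+2\{\Lambda_k\bar e\,\langle e,a\rangle\}^{1/2}.$$
For almost every $x\in A_k$, the set $[x-h,x+h]\setminus A_k$ has $P_1$-measure $o(h)$, so Lemma 4 gives $\langle e,a\rangle/\bar e\to\sum_{r<N}R^r[x]$. Hence $G\le4\Lambda_k$ almost everywhere on $A_k$, and $V<\infty$.

Now take $g$ and $C$ from (A.6), and let $\bar g$ be $g$ clipped to $[-C,C]$. Then $\bar g=g$ on $W$, and zero is a median of $\bar g$. Predict $\bar g(X_1)$ by the clipped value of $-\{f_2(X_2)+c\}/h^q$. The prediction error is at most $\min\{|f(\mathbf X)|/h^q,2C\}$. By (A.2), for any $\delta\in(0,1)$, w.h.p. $\mathcal E(\bar g)\le(1+\delta)h$ throughout $\mathcal F_n$.

With $a=\sum_{r<N}R^r\psi$, we have
$$\langle\psi,g\rangle=\langle a,(1-R)\bar g\rangle+\langle R^N\psi,\bar g\rangle .$$
By the Cauchy–Schwarz inequality, (A.10) and (A.7), the first term is at most $h\{(1+\delta)V+o(1)\}^{1/2}$.

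For the second term, fix $s>0$ and split the axis into $A_k^c$, $A_k\cap\{|\bar g|<s\}$ and $A_k\cap\{|\bar g|\ge s\}$. Since $R$ is a self-adjoint Markov operator, (A.9) gives
$$|\langle R^N\psi,\bar g\rangle|\le C\langle|\psi|,b_{Nk}\rangle+s\int|\psi|\,dP_1+C\,|R^N\psi|_P\,\frac{(2\Lambda_kh)^{1/2}}s,$$
where $b_{Nk}=R^N1_{A_k^c}$. Take $x,z$ to be Lebesgue points of all the functions $p_1b_{Nk}$. After division by $h$, the upper limit of the right side is at most
$$C'\Big\{b_{Nk}(x)+b_{Nk}(z)+s+s^{-1}\Lambda_k^{1/2}\big(R^{2N}[x]+R^{2N}[z]\big)^{1/2}\Big\}, \tag{A.11}$$
with $C'$ independent of $k,s,N$.

We have $\int b_{Nk}\,dP_1\le2^{-k}$. By Fatou's lemma, almost every pair therefore satisfies
$$\inf_k\ \liminf_{N\to\infty}\{b_{Nk}(x)+b_{Nk}(z)\}=0.$$
Also $R^{2N}[x]+R^{2N}[z]\to0$, because $V<\infty$. Choosing $k$, then $s$, and then $N$ makes (A.11) arbitrarily small. With (A.8), this proves case (a).

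*Case (b).* Centered tuples form an invariant subspace on which $\Gamma\ge c$ for some $c>0$. The projection of a bump of width $h$ on the constant tuples has squared norm $O(h^2)$. Thus $\mu_x$ is supported in $[c,d]$, and $G\le1/c$.

Suppose that $\|f\|\le1/\lambda$ and $nEf(\mathbf X)^2\le4$. Put $g_j=\{f_j-Ef_j(X_j)\}/h^q$. Condition (b) gives $|g|_P^2\le Ch$ and $\int_0^1g_j^2\,dt\le Ch$. By Chebyshev's inequality and (F2), all the $g_j$ are uniformly bounded on $[0,1]$. Since $|Ef(\mathbf X)|\le2h^q$, there is a constant $u$ with $|f|\le uh^q$. For this $u$ we have $nEf(\mathbf X)^2=D_u(f)^2$.

It now follows from (A.2) that, for $\delta\in(0,1)$, w.h.p. $nEf(\mathbf X)^2\le1+\delta$ on all of $\mathcal F_n$. Indeed, a member with $nEf(\mathbf X)^2>4$ could be scaled down within $\mathcal F_n$ to give equality, contradicting (A.2).

Consequently (A.8) holds, and $\langle g,\Gamma g\rangle\le(1+\delta)h$. Put
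$$a=\frac1d\sum_{r<N}B^r\psi,\qquad\text{so that}\quad\Gamma a=\psi-B^N\psi,\quad\langle a,\Gamma a\rangle\le\langle\psi,a\rangle. \tag{A.12}$$
Then
$$\langle\psi,g\rangle\le\{(1+\delta)h\,\langle\psi,a\rangle\}^{1/2}+(Ch)^{1/2}\,|B^N\psi|_P .$$
Divide by $h$, apply (A.7), and let $N\to\infty$ and $\delta\to0$. □

For the lower bound we approximate $a$ in (A.12) by smooth tuples. A *smooth bump* at the node $(j,t)$ is the family of tuples, indexed by $h$, whose $j$th entry is $\gamma((\cdot-t)/h)$ for a fixed $\gamma\in C_c^\infty$ and whose other entries vanish. Given a set $\Omega$ of nodes, call a family $a_h$ *approximable* if for every $\delta>0$ some finite sum $a_h'$ of smooth bumps at nodes of $\Omega$ satisfies $\limsup_{h\to0}|a_h-a_h'|_P^2/h\le\delta^2$.

**Lemma 5.** *Under A4 there is a set $\Omega$ of full Lebesgue measure, consisting of Lebesgue points of the marginal densities, such that $\Gamma$ preserves approximability.*

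*Proof.* As $\Gamma$ is bounded and linear, it suffices to treat one bump $a=\gamma((\cdot-s_0)/h)$ on axis $j$. The $j$th entry of $\Gamma a$ is $a$. For $k\ne j$,
$$(\Gamma a)_k(t)=\int a(s)D(t,ds)+\sum_lc_l(t)\,a(\varphi_l(t)).$$
The measure $\int D(t,ds)D(t,ds')P_k(dt)$ gives no mass to the diagonal, and its first marginal is dominated by $P_j$. By Lemma 4, the first term has squared norm $o(h)$ for almost every $s_0$.

By Jensen's inequality, the sum over $l>L$ has squared norm at most $\int a^2\beta_L\,ds$. Here $\beta_L$ is the density of the measure $\sum_{l>L}\int c_l(t)\delta_{\varphi_l(t)}P_k(dt)$, which is dominated by $P_j$. We have $\beta_L\downarrow0$ almost everywhere. So for almost every $s_0$, the upper limit of $h^{-1}\int a^2\beta_L\,ds$ tends to zero as $L\to\infty$.

Consider a single $l$, and exclude the endpoints of the range of $\varphi_l$ as values of $s_0$. If $s_0$ is outside the range, the term vanishes for small $h$. Otherwise let $t_0=\varphi_l^{-1}(s_0)$. If $t_0$ is a Lebesgue point of $c_l$ and $p_k$, the term differs from the smooth bump
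$$c_l(t_0)\,\gamma\{\varphi_l'(t_0)(t-t_0)/h\}$$
by $o(h^{1/2})$ in $L^2(P_k)$.

We have used countably many conditions, each failing on a Lebesgue-null set of nodes. Remove these sets, together with their images under all finite compositions of the maps $\varphi_l$ and their inverses. Diffeomorphisms preserve null sets, so the remaining set $\Omega$ has full measure. It contains $(k,t_0)$ whenever it contains $(j,s_0)$. □

**Proof of Theorem 4(ii):** Take $(1,x),(1,z)\in\Omega$. Since $K^*$ is continuous with compact support, $\psi$ is approximable. By Lemma 5, so is $a$ in (A.12). By (A.7), $\langle\psi,a\rangle/h$ converges to a limit $V_N$, and $V_N\uparrow V$.

Fix $N$ and a small $\eta>0$. Choose a finite sum $a'$ of smooth bumps approximating $a$ to accuracy $\eta$, and put $f=h^qa'$. Then $\|f\|\le C_1$, where $C_1$ does not depend on $n$. The function $a'(\mathbf X)$ is bounded and is nonzero with probability $O(h)$. The law of large numbers, (F1) and (A.12) give
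$$h^{-q}\ell_1(f)\ge V_N-C_N\eta+o_p(1),\qquad|f|_n^2\le V_N+C_N\eta+o_p(1).$$

Given $\mathcal X^n$, the submodel $m=tf$, $|t|\le M/C_1$, has Fisher information $|f|_n^2/\sigma^2$. The squared cosine prior on this interval has information $\pi^2C_1^2/M^2$. By the van Trees inequality (Gill and Levit 1995), every estimator $T$ satisfies
$$\sup_{\|m\|\le M}nh\,E\big[\{T-\ell_1(m)\}^2\,\big|\,\mathcal X^n\big]\ge\frac{h^{-2q}\ell_1(f)^2}{|f|_n^2/\sigma^2+\pi^2C_1^2/M^2}.$$
Choose $N$ large, then $\eta$ small, and then $M$ large. □

**Proof of Theorem 5:** Let $s_n^2=\sum_iw_i^2E(\varepsilon_i^2|\mathbf X_i)$. By (F1), it has exact order $1/(nh)$ in probability. The local fit reproduces polynomials of degree $q$, so $\ell_1(m)-\theta=o_p(h^q)$. Theorem 2 and Lyapunov's theorem show that $(\widehat\theta^{\rm 2\text{-}step}-\theta)/s_n$ converges in distribution to $N(0,1)$.

Let $\Pi$ be the least squares projection, and let $r$ be the vector of spline approximation errors from the proof of Theorem 1. Then $e-\varepsilon=(1-\Pi)r-\Pi\varepsilon$ and $\sum_ir_i^2=o(1)$. Therefore
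$$\sum_i(e_i-\varepsilon_i)^2=O_p(J)=o_p(nh),\qquad\max_iE(e_i^2|\mathcal X^n)\le C.$$
The second bound and $\sum_iv_i(\ell_2)^2\le\Delta(\ell_2)^2=o_p(h^{2q})$ give $\sum_iv_i(\ell_2)^2e_i^2=o_p(s_n^2)$. The first bound gives $\sum_iw_i^2(e_i-\varepsilon_i)^2=o_p(s_n^2)$. So $T^\dagger-\sum_iw_i\varepsilon_i\xi_i$ has bootstrap variance $o_p(s_n^2)$.

The fourth moment condition yields $\sum_iw_i^2\varepsilon_i^2/s_n^2\to1$ and $\sum_iw_i^4\varepsilon_i^4/s_n^4\to0$ in probability. By Lyapunov's theorem, the bootstrap law of $T^\dagger/s_n$ converges to $N(0,1)$ in probability. Its quantiles converge to the normal quantiles, and the assertion follows. □
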